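# The Exact Order of Regret in Average-Reward POMDPs with Known Observation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-reward POMDPs whose observation model is known and $\alpha$-weakly revealing, and whose unknown transition probabilities are at least $\epsilon$. Russo, Metelli and Restelli obtained regret of order $\sqrt{A^3T\log T}$ in this setting, where $A$ is the number of actions. We give a single anytime algorithm with two stronger guarantees. Its regret is $\mathcal O(\epsilon^{-3}\alpha^{-2}\sqrt{AT})$, with no logarithmic factor, and its expected regret is $o(\sqrt T)$ on every fixed instance. Both orders are optimal. The worst-case regret grows as $\sqrt{AT}$, and no prescribed rate below $\sqrt T$ can hold on all instances, even with instance-dependent constants and only four states. The algorithm plays deterministic belief-based policies and needs only a planner for a single known POMDP.

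## 1 INTRODUCTION

In a Partially Observable Markov Decision Process (POMDP), an agent controls a state that it sees only through noisy observations. When the dynamics are unknown, an estimation error affects both the agent's plan and its belief about the current state. This makes regret harder to control than in a fully observed MDP.

We consider the average-reward problem with a known observation model, as arises with a calibrated sensor in an unfamiliar environment. The reference result is Theorem 6.1 of Russo et al. (2025a), which gives regret $\mathcal O(\sqrt{T\log T})$ against the optimal policy. It leaves two questions open. Is the logarithm needed in the worst case? And must a *fixed* instance cost $\sqrt T$, when a fixed bandit or communicating MDP costs only $\log T$? We answer both under the same two assumptions.

**Contribution**

- We estimate each transition matrix at a rate that does not depend on which policies, or how many, collected the data (Lemma 5.1).
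- We prove regret $\mathcal O(\epsilon^{-3}\alpha^{-2}\sqrt{AT})$. This removes the logarithms and the policy-dependent constants of the earlier bound, and lowers its powers of $S$, $A$ and $1/\epsilon$ (Theorem 6.1).
- We show that the same algorithm has expected regret $o(\sqrt T)$ on every instance, with no gap, margin or uniqueness condition (Theorem 6.2).
- We prove that neither order can be improved (Theorem 7.1).

## 2 RELATED WORKS

**Learning in POMDPs.** Liu et al. (2022) obtain square-root regret for **episodic** weakly revealing POMDPs. In the **average-reward** setting with both models unknown, Azizzadenesheli et al. (2016) compete with memoryless policies, while Xiong et al. (2022) reach $\widetilde{\mathcal O}(T^{2/3})$ against the optimal policy. Russo et al. (2025b) improve this to $\widetilde{\mathcal O}(\sqrt T)$ with spectral estimates that pool several policies.

With a **known observation model**, Jafarnia-Jahromi et al. (2022) prove Bayesian regret $\widetilde{\mathcal O}(T^{2/3})$ under consistency assumptions, and logarithmic regret for a finite set of separated models. Russo et al. (2024) compete with policies that keep every action probability away from zero. Russo et al. (2025a) remove that restriction, and theirs is the closest work. Appendix A compares the bounds.

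**Exact rates.** The MOSS algorithm of Audibert and Bubeck (2009) removed the logarithm from the minimax regret of bandits. Zamir et al. (2026) did the same for episodic MDPs with MOSS-style bonuses. Logarithmic regret on every instance is classical for bandits (Lai and Robbins, 1985) and communicating MDPs (Jaksch et al., 2010). Hira et al. (2026) rule it out for rarely switching algorithms in Markovian bandits with hidden states. In classification, fixed-distribution lower bounds were studied by Antos and Lugosi (1998), and Hanneke and Moran (2026) identify $o(n^{-1/2})$ as an optimal fixed-distribution rate. Theorems 6.2 and 7.1 establish a rate of this kind for POMDP control.

**Borrowed tools.** Inverting the observation model on consecutive samples, action by action, is due to Russo et al. (2024, 2025a). Our bonus adapts MOSS, and our episodes follow Jaksch et al. (2010). The analysis uses the supporting vectors of Smallwood and Sondik (1973), the vanishing-discount method (Ross, 1968), and approximate convexity in the spirit of Rolewicz (1979). The lower bounds use the bandit construction of Auer et al. (2002) and the view of a filter as an iteration of random maps (Blackwell, 1957).

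## 3 PRELIMINARIES

**Partially Observable MDP.** There are $S$ states, $A$ actions and $O$ observations. The initial state has an arbitrary unknown distribution. At time $t=0,1,\dots$ the agent chooses $a_t$ from past actions and observations. Then $o_t\sim\mathbb O_{a_t}(\cdot|s_t)$ and $s_{t+1}\sim\mathbb T_{a_t}(\cdot|s_t)$ are drawn independently. The agent sees $o_t$ and earns $r(o_t)\in[0,1]$, where $r$ is known.

Each $\mathbb O_a$ is an $O\times S$ matrix, and transition matrices are row-stochastic. We write $e_i$ for a standard basis vector, $\Delta$ for the simplex over states, and $|M|_\infty$ for the largest absolute entry of a matrix $M$.

**From POMDP to Belief MDP.** For a belief $b\in\Delta$, let $p(o|b,a)=\sum_s b(s)\mathbb O_a(o|s)$ and $g(b,a)=\sum_o p(o|b,a)r(o)$. Under a transition model $P$, the next belief is

$$H_P(b,a,o)=\sum_s\frac{b(s)\mathbb O_a(o|s)}{p(o|b,a)}\,P_a(\cdot|s).$$

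Observations of probability zero are omitted from sums. We will also pay a bonus $\beta_a\in\mathbb R$ whenever action $a$ is played. The Bellman equation of the pair $z=(P,\beta)$ is

$$F(z)+v(b)=\max_a\Big\{g(b,a)+\beta_a+\sum_o p(o|b,a)\,v\big(H_P(b,a,o)\big)\Big\},\tag{1}$$

where $F(z)$ is the optimal average reward and $v$ is the bias. The true problem is $z^*=(\mathbb T,0)$, with value $\rho^*=F(z^*)$.

## 4 PROBLEM FORMULATION

The agent knows $\mathbb O$ but not $\mathbb T$. We keep the assumptions of Russo et al. (2025a).

**Assumption 4.1 (Positive transitions).** $\mathbb T_a(s'|s)\ge\epsilon>0$ for all $s,s',a$.

**Assumption 4.2 (Weakly revealing observations).** The $S$-th singular value of every $\mathbb O_a$ is at least $\alpha>0$.

These imply $S\le1/\epsilon$ and $\alpha\le1$. The lower bound $\epsilon$ is an input to our algorithm. The confidence radii of Russo et al. (2025a) require constants of the same kind.

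Let $\mathcal P$ be the set of transition models with all entries at least $\epsilon/2$. We call $z=(P,\beta)$ *admissible* if $P\in\mathcal P$. Throughout,

$$L=\frac4{\epsilon^2},\qquad \kappa=\frac{128}{\epsilon^3\alpha^2}.$$

**Learning Objective.** The regret is

$$\mathcal R_T=T\rho^*-\sum_{t=0}^{T-1}r(o_t).$$

For admissible $z$, equation (1) has a solution with convex $v$ (Lemma F.1). We assume an oracle that returns a deterministic policy $\pi_z$ attaining the maximum in (1) for such a solution. No optimization over a confidence set of models is needed. The *controller of $z$* starts from the uniform belief, plays $\pi_z$, and updates its belief with $H_P$.

## 5 ACTION-WISE MOMENT ESTIMATION PROCEDURE

Let $x_t=\mathbb O_{a_t}^\dagger e_{o_t}$, where $\dagger$ denotes the pseudoinverse. This is an unbiased estimate of $e_{s_t}$, and $\|x_t\|_2\le1/\alpha$.

Fix an action $a$, and let $\tau_1<\tau_2<\cdots$ be the times $t\ge1$ at which it is played. From its first $n$ plays, compute

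$$\widehat J=\frac1n\sum_{i=1}^n x_{\tau_i}x_{\tau_i+1}^\top,\qquad \widehat d=\frac1n\sum_{i=1}^n x_{\tau_i},$$

$$\widehat{\mathbb T}_{a,n}\in\arg\min_Q\big|\widehat J-\operatorname{diag}(\widehat d)\,Q\big|_\infty.\tag{2}$$

The minimum is over stochastic matrices with entries at least $\epsilon/2$, so (2) is a linear program. Let $\widehat{\mathbb T}_{a,0}$ be the uniform matrix.

### 5.1 Guarantees under Adaptive Sampling

**Lemma 5.1.** *Under Assumptions 4.1 and 4.2, for any rule of choosing actions and all $a$, $n\ge1$ and $u>0$,*

$$\Pr\big(\tau_n<\infty,\ L|\widehat{\mathbb T}_{a,n}-\mathbb T_a|_\infty\ge u\big)\le4\exp(-2nu^2/\kappa^2).$$

The proof, in Appendix B, uses martingales instead of Markov chain concentration. For this reason no mixing coefficient appears, and changing policy costs nothing.

## 6 ACTION-WISE MOSS ALGORITHM

For each power of two $N$, *phase $N$* consists of the times $N\le t<2N$. Within it we write $m=N/A$.

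The *level* $n_t(a)$ is the largest power of two not exceeding the number of plays of $a$ at times $1,\dots,t-2$. It is $0$ if there is no such play. The estimate $\widehat{\mathbb T}_{a,n_t(a)}$ is therefore available at time $t$. Given $\delta\in(0,1)$, the bonuses are

$$\beta_N(0)=L,\qquad \beta_N(n)=\kappa\sqrt{\frac1n\log\frac{m/n+n/m}{\delta}}\quad(n\ge1).$$

**Algorithm 1 (Action-wise MOSS).** The inputs are $\mathbb O,r,\epsilon,\delta$. Play any action at time $0$. At each $t\ge1$:

1. If $t$ begins a phase or some level has changed, start a new episode. Set $P_a=\widehat{\mathbb T}_{a,n_t(a)}$ and $\beta_a=\beta_N(n_t(a))$ for every $a$, and start the controller of $z=(P,\beta)$.
2. Play the action of the current controller, observe $o_t$, and update the controller's belief.

The algorithm does not know $T$, and it keeps its samples from one phase to the next.

**Theorem 6.1 (Uniform bound).** *There is a universal constant $C$ such that, under Assumptions 4.1 and 4.2 and for each $T\ge1$, Algorithm 1 satisfies*

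$$\mathcal R_T\le\frac{C}{\epsilon^3\alpha^2}\sqrt{AT\log(4/\delta)}$$

*with probability at least $1-2\delta$. The same bound holds for $\mathbb E\mathcal R_T$. The oracle is called at most $(A+1)(1+\log_2T)$ times.*

With $\delta=1/4$, the expected regret is $\mathcal O(\epsilon^{-3}\alpha^{-2}\sqrt{AT})$.

**Theorem 6.2 (Every instance).** *Fix $\delta\in(0,1)$. On every POMDP satisfying Assumptions 4.1 and 4.2, Algorithm 1 satisfies*

$$\lim_{T\to\infty}\frac{\mathbb E\mathcal R_T}{\sqrt T}=0.$$

*Its Bayesian regret is also $o(\sqrt T)$ under every prior on transition models with entries at least $\epsilon$.*

Theorem 6.2 concerns the expectation because realized rewards can fluctuate on the scale $\sqrt T$ even under an optimal policy.

The main idea is as follows. Suppose the controller of a nearby model $z^*+y$ is run in the true model. The usual analysis bounds its loss per step by a multiple of $\|y\|$. We show that, up to lower-order terms, the loss is at most the second difference $F(z^*+2y)-2F(z^*+y)+F(z^*)$. This is $o(\|y\|)$ at every $z^*$, including points where $F$ is not differentiable. The proofs are in Appendices C and D.

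## 7 LOWER BOUNDS

**Theorem 7.1.** *The following hold for every learner, even one that is randomized and knows $T$.*

*(a) For $T\ge A\ge2$, some instance with $S=O=2$, $\epsilon=3/8$ and $\alpha=1$ has $\mathbb E\mathcal R_T\ge\sqrt{AT}/32$.*

*(b) There is a fixed family of instances $\mathcal Q_\theta$, $\theta\in[-\frac12,\frac12]$, with $S=4$, $A=2$, $\epsilon=1/20$, $\alpha=1/2$ and common $\mathbb O$ and $r$, with the following property. For every positive function $\omega(T)=o(\sqrt T)$,*

$$\limsup_{T\to\infty}\frac{\mathbb E_\theta\mathcal R_T}{\omega(T)}=\infty$$

*for all $\theta$ in a dense $G_\delta$ set.*

Part (a) matches Theorem 6.1 in $A$ and $T$. Part (b) shows that $o(\sqrt T)$ in Theorem 6.2 cannot be replaced by $\mathcal O(T^{0.49})$, or even by $\mathcal O(\sqrt T/\log\log T)$, whatever instance-dependent constant is allowed. This separates these POMDPs from finite communicating MDPs. The proof is in Appendix E.

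## 8 CONCLUSIONS AND FUTURE WORKS

With a known revealing observation model and positive transitions, the optimal regret has order $\sqrt{AT}$ in the worst case and $o(\sqrt T)$ on each instance. One algorithm attains both. We do not claim that the powers of $\epsilon$ and $\alpha$ are optimal, and we rely on a planning oracle, as earlier work does. Our results do not cover an unknown observation model, and it would be interesting to know whether the same orders hold there.

## References

- A. Antos and G. Lugosi (1998). Strong minimax lower bounds for learning. *Machine Learning* 30.
- J.-Y. Audibert and S. Bubeck (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.
- K. Azizzadenesheli, A. Lazaric and A. Anandkumar (2016). Reinforcement learning of POMDPs using spectral methods. *COLT*.
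- D. Blackwell (1957). The entropy of functions of finite-state Markov chains. *Trans. First Prague Conf. Information Theory*.
- S. Hanneke and S. Moran (2026). A theory of universal agnostic learning. arXiv:2601.20961.
- T. Hira, V. Boone, U. Ayesta and I. M. Verloop (2026). Learning in Markovian bandits with non-observable states and constrained decision epochs. arXiv:2606.27448.
- M. Jafarnia-Jahromi, R. Jain and A. Nayyar (2022). Online learning for unknown partially observable MDPs. *AISTATS*.
- T. Jaksch, R. Ortner and P. Auer (2010). Near-optimal regret bounds for reinforcement learning. *JMLR* 11.
- T. L. Lai and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.
- Q. Liu, A. Chung, C. Szepesvári and C. Jin (2022). When is partially observable reinforcement learning not scary? *COLT*.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
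- S. Rolewicz (1979). On $\gamma$-paraconvex multifunctions. *Math. Japonica* 24.
- S. M. Ross (1968). Arbitrary state Markovian decision processes. *Ann. Math. Statist.* 39.
- A. Russo, A. M. Metelli and M. Restelli (2024). Efficient learning of POMDPs with known observation model in average-reward setting. arXiv:2410.01331.
- A. Russo, A. M. Metelli and M. Restelli (2025a). Achieving $\widetilde{\mathcal O}(\sqrt T)$ regret in average-reward POMDPs with known observation models. *AISTATS*. arXiv:2501.18790.
- A. Russo, A. M. Metelli and M. Restelli (2025b). Spectral learning for infinite-horizon average-reward POMDPs. *NeurIPS*.
- R. Smallwood and E. Sondik (1973). The optimal control of partially observable Markov processes over a finite horizon. *Operations Research* 21.
- Y. Xiong, N. Chen, X. Gao and X. Zhou (2022). Sublinear regret for learning POMDPs. arXiv:2107.03635.
- G. Zamir, V. Boone, M. Zurek and Y. Chen (2026). Closing the log gap: minimax-optimal regret for episodic RL. arXiv:2610.40165.

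## APPENDIX ORGANIZATION

- Appendix A compares our bounds with earlier ones.
- Appendices B to E prove Lemma 5.1 and Theorems 6.1, 6.2 and 7.1, in that order.
- Appendix F contains the results on planning and model perturbation. It does not depend on the other appendices and can be read first.

## A COMPARISON WITH RELATED WORKS

Theorem 6.1 of Russo et al. (2025a) bounds the regret by a quantity of order

$$\frac{(1-\epsilon)^3}{\epsilon^4}\cdot\frac{D\,\widetilde G}{\alpha^2\,\widetilde d_{\min}}\sqrt{SA^3T\log T\log O}.$$

Here $\widetilde G\ge1$ and $\widetilde d_{\min}\le1/S$ depend on the policies played, and their span bound $D$ has order at least $\epsilon^{-3}$. For $S\ge2$ and fixed $\delta$, our bound is smaller by a factor of order at least $\epsilon^{-4}S^{3/2}A\sqrt{\log T\log O}$.

All bounds in the table are against the optimal policy.

| Algorithm | Observation model | Regret |
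|---|---|---|
| SEEU (Xiong et al., 2022) | unknown | $\widetilde{\mathcal O}(T^{2/3})$ |
| Mixed Spectral UCRL (Russo et al., 2025b) | unknown | $\widetilde{\mathcal O}(\sqrt T)$ |
| PSRL-POMDP (Jafarnia-Jahromi et al., 2022) | known | $\widetilde{\mathcal O}(T^{2/3})$, Bayesian |
| Action-wise OAS-UCRL (Russo et al., 2025a) | known | $\mathcal O(\sqrt{T\log T})$ |
| **Action-wise MOSS** | known | $\mathcal O(\sqrt T)$, and $o(\sqrt T)$ on each instance |

## B PROOF OF LEMMA 5.1

We use Theorem 3.5 of Pinelis (1994). If $D_1,\dots,D_k$ are martingale differences in a Euclidean space with $\|D_i\|\le B$, then $\Pr(\|\sum_iD_i\|\ge x)\le2\exp(-x^2/(2kB^2))$.

**First Part: Concentration of the Moments.** Let $\mathcal H_t$ be generated by $a_0,o_0,\dots,o_{t-1},a_t$, and let $b_t$ be the law of $s_t$ given $\mathcal H_t$. For $t\ge1$, its entries are at least $\epsilon$.

The $S\times(S+1)$ matrix $M_t=x_t(x_{t+1}^\top,1)$ is $\mathcal H_{t+2}$-measurable and has Frobenius norm at most $\sqrt2/\alpha^2$. Given $(\mathcal H_{t+1},s_t,s_{t+1})$, the mean of $x_{t+1}$ is $e_{s_{t+1}}$, whichever action $a_{t+1}$ was chosen. Given $(\mathcal H_t,s_t)$, the variables $o_t$ and $s_{t+1}$ are independent. Hence

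$$\mathbb E[M_t\mid\mathcal H_t]=\big(\operatorname{diag}(b_t)\mathbb T_{a_t},\ b_t\big).$$

Let $D_i$ be $M_t-\mathbb E[M_t\mid\mathcal H_t]$ evaluated at $t=\tau_i$, and let $D_i=0$ if $\tau_i=\infty$. Then $\mathbb E[D_i\mid\mathcal H_{\tau_i}]=0$ and $\|D_i\|_F^2\le8/\alpha^4$. Since $\tau_{i+2}\ge\tau_i+2$, the matrix $D_i$ is $\mathcal H_{\tau_{i+2}}$-measurable.

So the odd-indexed terms and the even-indexed terms each form a martingale difference sequence. Put $\Gamma=\|\frac1n\sum_{i\le n}D_i\|_F$. Applying the inequality to both sequences at threshold $nx/2$ gives

$$\Pr(\Gamma\ge x)\le4\exp(-nx^2\alpha^4/64).\tag{3}$$

**Second Part: From Moments to Transitions.** Suppose $\tau_n<\infty$, and let $d=\frac1n\sum_{i\le n}b_{\tau_i}$, whose entries are at least $\epsilon$. For every stochastic matrix $Q$,

$$\big|\widehat J-\operatorname{diag}(\widehat d)Q-\operatorname{diag}(d)(\mathbb T_a-Q)\big|_\infty\le|\widehat J-\operatorname{diag}(d)\mathbb T_a|_\infty+|\widehat d-d|_\infty\le\sqrt2\,\Gamma.$$

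Taking $Q=\mathbb T_a$ shows that the minimum in (2) is at most $\sqrt2\,\Gamma$. Taking $Q=\widehat{\mathbb T}_{a,n}$ then gives $\epsilon|\widehat{\mathbb T}_{a,n}-\mathbb T_a|_\infty\le2\sqrt2\,\Gamma$. Apply (3) with $x=\epsilon u/(2\sqrt2L)$. The exponent is $-nu^2\epsilon^6\alpha^4/8192=-2nu^2/\kappa^2$. ∎

## C PROOF OF THEOREM 6.1

**Notation and Useful Quantities.** We use the notation of Appendix F, and $C$ denotes universal constants. Sums over $n$ run over the powers of two below $2N$. The last phase and episode are cut at time $T$. For phase $N$, define

$$X_{a,n}=\big(L|\widehat{\mathbb T}_{a,n}-\mathbb T_a|_\infty-\beta_N(n)\big)_+,\qquad Z_a=\sum_nX_{a,n},\qquad Y_N=\sum_{a,n}2nX_{a,n},$$

with $X_{a,n}=0$ if action $a$ never reaches level $n$. Note that $X_{a,0}=0$.

At the $j$-th play of an action after time $0$, its level is computed from $j-1$ or $j-2$ plays. Hence, on every trajectory,

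$$\text{each action is played at most twice at level }0\text{, and at most }2n\text{ times at level }n\ge1.\tag{4}$$

An action played $k\ge1$ times changes level at most $1+\log_2k\le2\sqrt k$ times, and there are at most $1+\log_2T$ phases. By Cauchy–Schwarz, the number of episodes before time $T$ satisfies

$$K_T\le\min\big\{(A+1)(1+\log_2T),\ 4\sqrt{AT}\big\}.\tag{5}$$

**Regret Decomposition.** Let $z=(P,\beta)$ be the model of an episode in phase $N$, and put $D_N=\rho^*-F(\mathbb T,-Z)$. By Lemma F.3, $0\le D_N\le\max_aZ_a$.

Since $\beta_a+Z_a\ge L|P_a-\mathbb T_a|_\infty$ for every $a$, Lemma F.3(a) gives $F(z)\ge\rho^*-D_N$. Also, $|z-z^*|_a\le2\beta_N(n)+X_{a,n}$ when $a$ has level $n$.

Apply Lemma F.2 with $z'=z^*$, and write $n_t=n_t(a_t)$. The terms $w_t(s_t)\in[-L,0]$ telescope, so

$$\sum_{t\in\text{episode}}\big(\rho^*-r(o_t)\big)\le L+\sum_{t\in\text{episode}}\big(D_N+X_{a_t,n_t}+2\beta_N(n_t)-\zeta_t\big).\tag{6}$$

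Let $B_N$ be the sum of $\beta_N(n_t)$ over the phase, and let $U_N=ND_N+Y_N+2B_N$. By (4),

$$\mathcal R_T\le1+LK_T+\sum_{N<T}U_N-\sum_{t=1}^{T-1}\zeta_t.\tag{7}$$

**Analysis of the Bonuses.** Fix $\eta\in(0,1]$ and put $\iota=\log(4/(\eta\delta))$.

List the positive levels $n\le\eta m$ in decreasing order, indexed from $i=0$. The $i$-th satisfies $n\le2^{-i}\eta m$ and $\log(2m/(n\delta))\le\iota+i$. So (4) gives

$$\sum_{t:\,1\le n_t\le\eta m}\beta_N(n_t)\le2\kappa A\sum_{i\ge0}\sqrt{2^{-i}\eta m(\iota+i)}\le C\kappa\sqrt{\eta\,\iota AN}.\tag{8}$$

For $n>\eta m$, we have $\log(m/n+n/m)\le\log(1/\eta)+n/m$, and therefore

$$\beta_N(n)\le\kappa\sqrt{\iota A/(\eta N)}.\tag{9}$$

Level $0$ contributes at most $L\min\{2A,N\}\le L\sqrt{2AN}$. Taking $\eta=1$ yields $B_N\le C\kappa\sqrt{AN\log(4/\delta)}$.

**Analysis of the Excess Errors.** Let $p_n=\delta/(m/n+n/m)$, which is at most $\delta\min\{n/m,m/n\}$. Lemma 5.1 gives, for $u\ge0$,

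$$\Pr(X_{a,n}>u)\le4p_n^2\exp(-2nu^2/\kappa^2).\tag{10}$$

Integrating, $\|X_{a,n}\|_{L^2}\le2\kappa p_n/\sqrt n$. Over powers of two, the sums of $\min\{(n/m)^{1/2},(m/n)^{3/2}\}$ and of $\min\{(n/m)^{3/2},(m/n)^{1/2}\}$ are each less than $5$. Minkowski's inequality then gives

$$\|Z_a\|_{L^2}\le10\kappa\delta\sqrt{A/N},\qquad\|Y_N\|_{L^2}\le20\kappa\delta\sqrt{AN}.\tag{11}$$

Convexity of $F$ in the bonus lets us avoid a union bound over actions. By Jensen's inequality and Lemma F.3,

$$\mathbb ED_N\le\rho^*-F(\mathbb T,-\mathbb EZ)\le\max_a\mathbb EZ_a\le10\kappa\delta\sqrt{A/N}.$$

**Final Regret Result.** The sum of $\sqrt N$ over phases is at most $4\sqrt T$. So the nonnegative variable $\sum_N(ND_N+Y_N)$ has mean at most $120\kappa\delta\sqrt{AT}$. By Markov's inequality, it is at most $120\kappa\sqrt{AT}$ with probability at least $1-\delta$.

The sum $-\sum_t\zeta_t$ has mean zero. By the Azuma–Hoeffding inequality, it is at most $4L\sqrt{2T\log(1/\delta)}$ with probability at least $1-\delta$.

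Substitute these bounds, the bound on $B_N$ and (5) into (7), and use $L\le\kappa$. This proves both regret bounds. The number of oracle calls is $K_T$. ∎

## D PROOF OF THEOREM 6.2

Fix the instance, $\delta$, and $\eta\in(0,1)$. We bound the expected regret of phase $N$, cut at any time $T$. Constants $C'$ may depend on the instance and the algorithm's inputs, but not on $\eta$, $N$ or $T$. The symbols $\mathcal O$ and $o$ refer to $N\to\infty$. They may also depend on $\eta$, and they are uniform in $T$.

In an episode, call an action *rare* if its level $n$ is at most $\eta m$, and *frequent* otherwise. Call the episode *good* if, at the current levels,

- $X_{a,n}=0$ for every rare action, and
- $X_{a,n}\le1/(\eta\sqrt N)$ for every frequent action.

For the fixed instance, this is determined by the history at the start of the episode.

**Analysis of the Bad Episodes.** Let $\mathcal B$ be the event that the phase has a bad episode. By (10), (11) and Markov's inequality,

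$$\Pr(\mathcal B)\le\sum_a\Big(\sum_{n\le\eta m}4(n/m)^2+\eta^2N\,\mathbb EZ_a^2\Big)\le C'\eta^2.$$

From (11), $D_N\le\sum_aZ_a$ and the bound on $B_N$, we also have $\|U_N\|_{L^2}\le C'\sqrt N$.

Sum (6) over the bad episodes. The terms $\zeta_t$ still have mean zero, because membership in a bad episode is predictable. By Cauchy–Schwarz, the expected regret of these episodes is at most

$$\mathcal O(\log N)+\mathbb E[U_N\mathbf 1_{\mathcal B}]\le\mathcal O(\log N)+C'\eta\sqrt N.\tag{12}$$

**Analysis of One Window of a Good Episode.** Let $z$ be the model of a good episode. Write $z-z^*=y+y'$, where $y$ is supported on the frequent actions and $y'$ on the rare ones. By (9),

$$\|y\|\le h:=M/\sqrt N,\qquad M:=2\kappa\sqrt{\iota A/\eta}+1/\eta.$$

Put $q=\lceil N^{2/3}\rceil$, and take $N$ large enough that $qh^2\le1$. Write $F_i=F(z^*+iy)$ for $i=0,1,2$. On rare actions the bonus covers $L$ times the estimation error. So Lemma F.3(a) and the definition of $\ell_t$ give

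$$F(z)\ge F_1,\qquad0\le\ell_t(y')\le2\beta_N(n_t)\mathbf 1\{a_t\text{ is rare}\}.\tag{13}$$

For the analysis only, split the episode into windows of $q$ steps, the last possibly shorter. Fix one window and condition on the observed history before it. Let $\lambda\le q$ be its length, which is a stopping time of the observed history. With sums over the window, set

$$G=\sum_t\ell_t(y),\qquad G'=\sum_t\ell_t(y'),\qquad W=G-G'-\lambda(F_2-F_1).$$

Let $\mathbb E$ denote the true conditional expectation. Let $\mathbb E'$ refer to a hypothetical continuation with the same initial state distribution, controller and stopping rule, but with the transitions and bonuses of $z^*+2y$.

In the true model, Lemma F.2 and (13) give $\mathbb E\sum_tr(o_t)\ge\mathbb E[\lambda F_1-G-G']-L$. With $\varphi(y)=F_2-2F_1+F_0$, this rearranges to

$$\mathbb E\sum_t\big(\rho^*-r(o_t)\big)\le L+\mathbb EW+2\,\mathbb EG'+\varphi(y)\,\mathbb E\lambda.\tag{14}$$

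For the hypothetical model, note that $(z^*+2y)-z=y-y'$. By Lemma F.2 and (13), its expected total reward, including bonuses, is at least $\mathbb E'[\lambda F_1+G-G']-L$. By (16), this reward is at most $F_2\,\mathbb E'\lambda+L$. Therefore $\mathbb E'W\le2L$.

We now transfer this bound to the true model. Lemma F.3(b) gives $|W|\le2h\lambda+G'$. By (4), an action of level $n\ge1$ is played at most $\min\{q,2n\}\le\sqrt{2qn}$ times in the window. So on every trajectory,

$$G'\le4AL+2A\kappa\sqrt{2q\log(2N/\delta)}.$$

Thus $\sup|W|=\mathcal O(N^{1/3}\sqrt{\log N})$, while $qh^2=\mathcal O(N^{-1/3})$. Lemma F.4 and the AM–GM inequality yield

$$\mathbb EW\le2L+\sqrt{2qh^2\sup|W|\cdot\mathbb E|W|}\le N^{-1/12}\,\mathbb E|W|+\mathcal O\big(N^{1/12}\sqrt{\log N}\big).$$

Insert this in (14). With $\bar\varphi$ as in Lemma F.5, the conditional expected regret of the window is at most

$$3\,\mathbb EG'+\big(2hN^{-1/12}+\bar\varphi(h)\big)\mathbb E\lambda+\mathcal O\big(N^{1/12}\sqrt{\log N}\big).\tag{15}$$

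**Merging the Results.** By (5), the phase has $\mathcal O(N^{1/3})$ windows on every trajectory. Their lengths sum to at most $N$. By (4), (8) and (13), their terms $G'$ sum to at most $4AL+C'\sqrt{\eta\iota N}$. So (12) and (15) bound the expected regret of the phase by

$$C'\big(\eta+\sqrt{\eta\iota}\big)\sqrt N+N\bar\varphi(M/\sqrt N)+\mathcal O\big(N^{5/12}\sqrt{\log N}\big).$$

The middle term is $o(\sqrt N)$ by Lemma F.5. The algorithm does not depend on $\eta$, so we may divide by $\sqrt N$, let $N\to\infty$, and then let $\eta\to0$. The expected regret of phase $N$ is therefore at most $o(\sqrt N)$, uniformly in $T$.

Summing over the phases gives $\limsup_T\mathbb E\mathcal R_T/\sqrt T\le0$. By (16), $\mathbb E\mathcal R_T\ge-L$, so the limit is zero.

Finally, $\mathbb E\mathcal R_T/\sqrt T$ is continuous in $\mathbb T$, and it is uniformly bounded by Theorem 6.1 and (16). The Bayesian statement follows by dominated convergence. ∎

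## E PROOF OF THEOREM 7.1

### Part (a)

Let the states be $0$ and $1$, observed exactly, with $r(o)=o$ and a uniform initial state. Put $h=\frac18\sqrt{A/T}$. In instance $i\in\{1,\dots,A\}$, set $\mathbb T_a(1|s)=\frac12+h\mathbf 1\{a=i\}$. In instance $0$, all transition probabilities are $\frac12$.

Let $k_i$ be the number of plays of action $i$ before time $T$. The Kullback–Leibler divergence between the trajectory laws of instances $0$ and $i$ is at most $-\frac12\log(1-4h^2)\,\mathbb E_0k_i\le4h^2\,\mathbb E_0k_i$. By the inequalities of Pinsker and Jensen,

$$\frac1A\sum_i\mathbb E_ik_i\le\frac TA+Th\sqrt{2T/A}\le\frac{3T}4.$$

The expected regret in instance $i$ is at least $h(T-\mathbb E_ik_i)$. For some $i$, this is at least $hT/4=\sqrt{AT}/32$. ∎

### Part (b)

**The Instances.** Let $I=[-\frac12,\frac12]$ and $\theta\in I$. The state is $(u,c)\in\{-1,1\}\times\{0,1\}$, initially uniform, and the actions are $0$ and $1$. The two components move independently:

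$$\Pr(u_{t+1}=u_t)=\tfrac{13}{16},\qquad\Pr(c_{t+1}=1)=\tfrac12+\tfrac38\theta a_t.$$

Every transition probability is at least $\frac3{16}\cdot\frac5{16}>\frac1{20}$.

The observation is $(a_t,c_t,f_t,j_t)$, where $f_t\in\{0,1\}$ is a fair coin and $j_t\in\{-1,1\}$. If $f_t=1$, then $j_t=u_t$. If $f_t=0$, then $j_t=u_t$ with probability $\frac34$. Each observation matrix contains $\frac12$ times the $4\times4$ identity as a submatrix, so Assumption 4.2 holds with $\alpha=\frac12$. The reward is

$$r(a,c,f,j)=\tfrac c2+\tfrac14+\tfrac14(1-a)j\in[0,1].$$

**A Formula for the Regret.** Let $\mu_t=\mathbb E[u_t\mid(f_i,j_i)_{i<t}]$. The process $(u,f,j)$ is unaffected by $\theta$ and by the actions. It is independent of the noise driving $c$ and of the learner's randomization. So $\mu_t$ is also the mean of $u_t$ given the learner's history and $a_t$, and the corresponding mean of $j_t$ is $\frac34\mu_t$.

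Credit the reward $c_{t+1}/2$ to time $t$. The expected total reward is then within $\frac12$ of

$$\sum_{t<T}\Big(\tfrac12+\tfrac3{16}\mathbb E\big[a_t\theta+(1-a_t)\mu_t\big]\Big).$$

This sum is maximized by $a_t=\mathbf 1\{\theta>\mu_t\}$. By Bayes' rule, $\mu_{t+1}=\frac58j_t$ if $f_t=1$, and otherwise $\mu_{t+1}=\psi_{j_t}(\mu_t)$, where

$$\psi_j(\mu)=\frac58\cdot\frac{\mu+j/2}{1+j\mu/2}.$$

The sequence $(f_t,j_t)$ is stationary, and $\mu$ forgets its past whenever $f_t=1$. Hence $\mathbb E\max\{\theta,\mu_t\}$ converges and is within $2^{1-t}$ of its limit. It follows that $\rho^*=\frac12+\frac3{16}\lim_t\mathbb E\max\{\theta,\mu_t\}$, and that

$$\mathbb E_\theta\mathcal R_T\ge\frac3{16}\sum_{t<T}\mathbb E_\theta\Big[|\theta-\mu_t|\,\mathbf 1\big\{a_t\ne\mathbf 1\{\theta>\mu_t\}\big\}\Big]-2.$$

**A Dense Set of Recurrent Beliefs.** Let $\mathcal X$ be the set of points $x=\psi_{j_k}\circ\cdots\circ\psi_{j_1}(\frac58)$. For such a point and every $t>k$,

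$$\Pr(\mu_t=x)\ge p_x:=\tfrac14\,8^{-k}.$$

Indeed, it suffices that the last $k+1$ pairs $(f,j)$ are $(1,1),(0,j_1),\dots,(0,j_k)$.

Both maps $\psi_{\pm1}$ send $[-\frac58,\frac58]$ into itself, with derivative between $0$ and $\frac{120}{121}$ there. Moreover, $\psi_1(I)=[0,\frac12]$ and $\psi_{-1}(I)=[-\frac12,0]$. So for every $k$, each point of $I$ is the image of a point of $I$ under a composition of $k$ maps. It is therefore within $\frac98(\frac{120}{121})^k$ of $\mathcal X$. Hence $\mathcal X$ meets every open subinterval of $I$.

**Two Nearby Instances.** Fix $x\in\mathcal X$ in the interior of $I$. Put $h=1/(3\sqrt T)$ and $\theta_\pm=x\pm h$, with $T$ large enough that $\theta_\pm\in I$.

Condition on $(f_t,j_t)_{t<T}$, whose law is the same in both instances. The two instances then differ only in Bernoulli draws whose means lie in $[\frac5{16},\frac{11}{16}]$ and differ by at most $3h/4$. Each draw contributes divergence at most $(3h/4)^2\cdot\frac{256}{55}\le3h^2$, so the total is at most $\frac13$.

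By Pinsker's inequality, the conditional probabilities of $a_t=0$ under $\theta_+$ and of $a_t=1$ under $\theta_-$ sum to at least $\frac12$. When $\mu_t=x$, both choices are mistakes with gap $h$. Therefore

$$\mathbb E_{\theta_+}\mathcal R_T+\mathbb E_{\theta_-}\mathcal R_T\ge\frac{p_x(T-k-1)}{32\sqrt T}-4.$$

**Passing to a Fixed Instance.** For $i\in\mathbb N$, let

$$E_i=\{\theta\in I:\ \mathbb E_\theta\mathcal R_T\le i\,\omega(T)\text{ for all }T\ge1\}.$$

The expected total reward is polynomial in $\theta$, and $\rho^*$ is Lipschitz in $\theta$. So $E_i$ is closed.

Suppose $E_i$ contained an open interval. That interval would contain some $x\in\mathcal X$, and hence both $\theta_\pm$ for all large $T$. The two-instance bound would then contradict $\omega(T)=o(\sqrt T)$. So every $E_i$ is nowhere dense.

By Baire's theorem, $I\setminus\bigcup_iE_i$ is a dense $G_\delta$ set. On it, $\mathbb E_\theta\mathcal R_T/\omega(T)$ is unbounded above. ∎

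## F AUXILIARY RESULTS FOR THE PROOFS OF THEOREMS 6.1 AND 6.2

Let $\Delta^\circ=\{b\in\Delta:\min_sb(s)\ge\epsilon/2\}$. For $P\in\mathcal P$, the map $H_P$ takes values in $\Delta^\circ$.

A vector $w$ *supports $v$ at $b$* if $\langle w,b'\rangle\le v(b')$ for all $b'\in\Delta$, with equality at $b'=b$. A convex $v$ has a supporting vector at every $b\in\Delta^\circ$, because these points lie in the relative interior of $\Delta$.

A *perturbation* is a pair $y=(\xi,\chi)$, where each $\xi_a$ is an $S\times S$ matrix with zero row sums and $\chi\in\mathbb R^A$. We put

$$|y|_a=|\chi_a|+L|\xi_a|_\infty,\qquad\|y\|=\max_a|y|_a.$$

**Lemma F.1 (Bias and supporting vectors).** *Let $z=(P,\beta)$ be admissible. Equation (1) has a solution with convex $v$. Normalize any such solution by $\max v=0$. Then $v\ge-2/\epsilon$, and every vector $w$ supporting $v$ at a point of $\Delta^\circ$ satisfies $w\le0$ and $\|w\|_1\le L$.*

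*Moreover, under $P$, for every initial distribution, every policy and every bounded stopping time $\lambda$ of the observed history,*

$$\mathbb E\sum_{t<\lambda}\big(r(o_t)+\beta_{a_t}\big)\le F(z)\,\mathbb E\lambda+L.\tag{16}$$

*Proof.* Let $\gamma\in(0,1]$. Suppose that a number $F\ge\max_a\beta_a$ and a convex $v$ with $\max v=0$ satisfy (1) with the sum over $o$ multiplied by $\gamma$. If $w$ supports $v$ at $b\in\Delta^\circ$, then $w(s)\le v(e_s)\le0$ for all $s$, and so

$$\tfrac\epsilon2\|w\|_1\le-\langle w,b\rangle=-v(b).\tag{17}$$

By convexity, $v$ attains its maximum at a vertex $e_s$. Let $a$ be a maximizing action there. The next belief is $b^\circ=P_a(\cdot|s)\in\Delta^\circ$ for every observation, so the equation gives $0\le1+\gamma v(b^\circ)$.

By (17), a vector supporting $v$ at $b^\circ$ has $\ell_1$ norm at most $2/(\gamma\epsilon)$. Hence $v\ge-2/(\gamma\epsilon)$ on all of $\Delta$. Applying (17) again gives $\|w\|_1\le L/\gamma$ at every point of $\Delta^\circ$.

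For existence, let $V_\gamma$ be the optimal discounted value, with $\frac12\le\gamma<1$. It is convex, being a supremum of linear functions. The argument above applies to $v_\gamma=V_\gamma-\max V_\gamma$ and $F_\gamma=(1-\gamma)\max V_\gamma$, which lies in $[\max_a\beta_a,\,1+\max_a\beta_a]$. So the $v_\gamma$ are uniformly bounded and uniformly Lipschitz on $\Delta^\circ$.

By Arzelà–Ascoli, along some sequence $\gamma\to1$ the numbers $F_\gamma$ converge and $v_\gamma$ converges uniformly on $\Delta^\circ$. The right side of the equation evaluates $v_\gamma$ only on $\Delta^\circ$. Hence $v_\gamma$ converges on all of $\Delta$ to a convex solution of (1).

Any convex solution is bounded. Summing (1) along the Bayes filter shows that every policy has expected total reward at most $F(z)\mathbb E\lambda+\operatorname{span}(v)$, while a greedy policy has at least $F(z)\mathbb E\lambda-\operatorname{span}(v)$. Thus $F(z)$ is the optimal average reward. It is at least $\max_a\beta_a$, since one action can be played forever. The first argument now applies with $\gamma=1$, and (16) follows from $2/\epsilon\le L$. ∎

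The next lemma evaluates a controller in a different model without comparing the two belief sequences.

**Lemma F.2 (Simulation identity).** *Run the controller of an admissible $z=(P,\beta)$ for a bounded number of steps. There are vectors $w_t\le0$ with $\|w_t\|_1\le L$, determined by the actions and observations before time $t$, with the following property. For $y=(\xi,\chi)$, define the linear functional*

$$\ell_t(y)=\chi_{a_t}+\langle w_{t+1},\xi_{a_t}(\cdot|s_t)\rangle,\qquad\text{so that}\quad|\ell_t(y)|\le|y|_{a_t}.$$

*For every admissible $z'=(P',\beta')$, if the transition at time $t$ follows $P'$, then*

$$\zeta_t=r(o_t)+\beta'_{a_t}-F(z)-\ell_t(z'-z)+w_{t+1}(s_{t+1})-w_t(s_t)$$

*has mean zero given $s_0,\dots,s_t$ and the observed history before $t$. Also, $|\zeta_t|\le4L$.*

*Proof.* Let $v$ be the normalized solution used by the oracle. For $b\in\Delta^\circ$, let $w_b^0$ support $v$ at $b$. With $a=\pi_z(b)$, define recursively

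$$w_b^{k+1}(s)=\beta_a-F(z)+\sum_o\mathbb O_a(o|s)\Big(r(o)+\big\langle P_a(\cdot|s),w^k_{H_P(b,a,o)}\big\rangle\Big).\tag{18}$$

For every $b'\in\Delta$,

$$\langle w_b^{k+1},b'\rangle=g(b',a)+\beta_a-F(z)+\sum_op(o|b',a)\big\langle w^k_{H_P(b,a,o)},H_P(b',a,o)\big\rangle.$$

By induction and (1), this is at most $v(b')$, with equality at $b'=b$. So every $w_b^k$ supports $v$ at $b$, and Lemma F.1 bounds it.

Suppose the run ends by time $\bar t$, and let $\hat b_t\in\Delta^\circ$ be the controller's belief. It has full support, so its update is defined for every observation that can occur. Set $w_t=w_{\hat b_t}^{\bar t-t}$. Then $\zeta_t=V_t-\big(F(z)+w_t(s_t)-\beta_{a_t}\big)$, where

$$V_t=r(o_t)+w_{t+1}(s_{t+1})-\big\langle w_{t+1},(P'_{a_t}-P_{a_t})(\cdot|s_t)\big\rangle.$$

Averaging over $s_{t+1}$ turns $V_t$ into $r(o_t)+\langle w_{t+1},P_{a_t}(\cdot|s_t)\rangle$. Averaging over $o_t$ and using (18) gives $F(z)+w_t(s_t)-\beta_{a_t}$. So $\zeta_t$ has conditional mean zero. Since $V_t$ lies in an interval of length $1+3L\le4L$, we get $|\zeta_t|\le4L$. ∎

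**Lemma F.3 (Properties of the optimal value).** *Let $z=(P,\beta)$ and $z'=(P',\beta')$ be admissible.*

*(a) If $\beta'_a-\beta_a\ge L|P'_a-P_a|_\infty$ for all $a$, then $F(z')\ge F(z)$.*

*(b) $|F(z')-F(z)|\le\|z'-z\|$.*

*(c) $F(P,\cdot)$ is convex.*

*Proof.* Run the controller of $z$ in $z'$ for $q$ steps. Lemma F.2 and (16) give

$$qF(z')\ge qF(z)+\mathbb E_{z'}\sum_{t<q}\ell_t(z'-z)-2L.\tag{19}$$

In case (a), $\ell_t(z'-z)\ge0$. In general, $\ell_t(z'-z)\ge-\|z'-z\|$. Dividing by $q$ and letting $q\to\infty$ proves (a), and proves (b) by symmetry.

For (c), the optimal $q$-step value is a maximum of affine functions of $\beta$. After division by $q$, it converges to $F(P,\beta)$. ∎

**Lemma F.4 (Change of measure).** *Let $\|y\|\le h$, and let $q\ge1$ be an integer with $qh^2\le1$. Then $z^*+y$ and $z^*+2y$ are admissible. Run one policy for $q$ steps from one initial distribution. Let $\mathbb E$ and $\mathbb E'$ denote expectations under $z^*$ and $z^*+2y$. For every function $W$ of the trajectory, including its hidden states,*

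$$|\mathbb E'W-\mathbb EW|\le\sqrt{2qh^2\,\mathbb EW^2}.$$

*Proof.* Write $y=(\xi,\chi)$. Since $h\le1$, we have $2|\xi_a|_\infty\le2/L\le\epsilon/2$, which gives admissibility.

The likelihood ratio $\Lambda$ of the two trajectory laws is the product of the ratios of transition probabilities. Using the zero row sums and $S\le1/\epsilon$, each factor has conditional second moment

$$1+\sum_{s'}\frac{4\xi_a(s'|s)^2}{\mathbb T_a(s'|s)}\le1+\frac{4Sh^2}{L^2\epsilon}\le1+h^2.$$

Hence $\mathbb E(\Lambda-1)^2\le(1+h^2)^q-1\le2qh^2$. Apply Cauchy–Schwarz to $\mathbb E[W(\Lambda-1)]$. ∎

**Lemma F.5 (Vanishing second differences).** *For $\|y\|\le1$, let $\varphi(y)=F(z^*+2y)-2F(z^*+y)+F(z^*)$. Let $\bar\varphi(h)=\sup_{\|y\|\le h}|\varphi(y)|$. Then $\bar\varphi(h)=o(h)$ as $h\to0$.*

*Proof.* We first show that $F$ is approximately convex. Let $\|y\|\le h\le1$ and $q=\lfloor h^{-4/3}\rfloor$, so that $qh^2\le1$ and $q\ge h^{-4/3}/2$.

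Run the controller of $z^*+y$ for $q$ steps, and put $G=\sum_{t<q}\ell_t(y)$. Then $|G|\le qh$. Add inequality (19) for $z'=z^*$ and for $z'=z^*+2y$, and use Lemma F.4:

$$q\varphi(y)\ge\mathbb E'G-\mathbb EG-4L\ge-qh\sqrt{2qh^2}-4L.$$

Therefore $\varphi(y)\ge-(\sqrt2+8L)h^{4/3}\ge-9Lh^{4/3}$.

Next, on the compact ball $\|y\|\le1$, define

$$f_j(y)=2^j\big(F(z^*+2^{-j}y)-F(z^*)\big).$$

By Lemma F.3(b), these functions are $1$-Lipschitz and bounded by $1$ in absolute value. The first step gives

$$f_j(y)-f_{j+1}(y)=2^j\varphi(2^{-j-1}y)\ge-9L\,2^{-j/3}.$$

So $f_j(y)+9L\sum_{i\ge j}2^{-i/3}$ is nonincreasing in $j$ and bounded below, and $f_j$ converges pointwise. The convergence is uniform, because the functions share a Lipschitz constant on a compact set. Hence

$$2^j\bar\varphi(2^{-j-1})=\sup_{\|y\|\le1}|f_j(y)-f_{j+1}(y)|\longrightarrow0.$$

Since $\bar\varphi$ is nondecreasing, $\bar\varphi(h)=o(h)$. ∎
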